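# NONEXISTENCE ALMOST EVERYWHERE OF METRIC PROJECTIONS ONTO NEARLY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro proved that all points near an O(2)-convex subset of a Hilbert space have metric projections onto it. We show that in a separable infinite-dimensional Hilbert space, existence can fail almost everywhere as soon as the quadratic estimate is weakened. Let ω be nondecreasing, with ω(r)/r → ∞ as r → 0. We construct a graph M whose gradient has modulus of continuity ω. The points outside M that have a nearest, or even a locally nearest, point in M meet every finite-dimensional affine subspace in a set of Hausdorff dimension at most two. In particular, M can be O(m)-convex for all m < 2 while these points are null for every nondegenerate Gaussian measure. The number two cannot be lowered for any nonempty closed proper subset. We also show that o(2)-convexity cannot be replaced by O(2)-convexity in Shapiro's existence theorem for distant points.

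**Key words.** metric projection, Hilbert space, nearly convex set, prox-regularity, Gaussian null set, Hausdorff dimension

**AMS subject classifications.** 41A50, 41A65, 28A78, 49J52

## 1. Introduction.

Let $S$ be a nonempty closed subset of a real Hilbert space $X$. We write $d_S(x)$ for the distance from $x$ to $S$ and $\Pi_S(x)$ for the possibly empty set of nearest points. Our subject is the size of

$$E(S)=\{x\notin S:\ \Pi_S(x)\neq\emptyset\},$$

and of the larger set $E_{\rm loc}(S)$ of those $x\notin S$ for which $\|x-\cdot\|$ has a local minimum on $S$.

Let $T_S(a)$ be the contingent cone to $S$ at $a$. Following Shapiro [13], $S$ is *O(m)-convex* at $x_0\in S$ if, for some $K$,

$$\operatorname{dist}(b-a,T_S(a))\le K\|b-a\|^m \tag{1.1}$$

for all $a,b\in S$ near $x_0$. It is *o(m)-convex* at $x_0$ if $K$ can be made arbitrarily small by shrinking the neighborhood. Shapiro obtained two existence results.

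(A) If $S$ is O(2)-convex at $x_0$, then $\Pi_S$ is single-valued and Lipschitz near $x_0$ [13, Thm. 2.2].

(B) The same conclusion holds near $\bar x$ if $S$ is o(2)-convex at $x_0\in\Pi_S(\bar x)$ and, for some $\alpha>0$,

$$\|\bar x-a\|^2\ge\|\bar x-x_0\|^2+\alpha\|a-x_0\|^2\quad\text{for all }a\in S \tag{1.2}$$

[13, Thm. 2.3].

Poliquin, Rockafellar and Thibault [9] proved the converse of (A). Thus some part of its conclusion must fail without O(2)-convexity, but this does not say which part, or at how many points. In finite dimensions nearest points always exist. They are unique outside a Lebesgue null set, although that set can be dense for a $C^1$ hypersurface (Santilli [12]).

In infinite dimensions $E(S)$ is residual in $X\setminus S$ (Stechkin [15]). Answering a question of Christensen, Duda [4] used a decomposition due to Matoušek and Matoušková [8] to find a closed set onto which almost no point projects. We ask how close to O(2)-convex such a set can be, and how small $E(S)$ can be.

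Call a set *thin* if it meets every finite-dimensional affine subspace in a set of Hausdorff dimension at most two. For separable $X$, the sets $E(S)$ and $E_{\rm loc}(S)$ are projections of Borel sets, hence universally measurable. If they are thin, Fubini's theorem makes them null for every Gaussian measure whose support has dimension at least three. For Borel sets, being null for all nondegenerate Gaussian measures is the same as being Aronszajn null [3], which is the notion used in [8].

In §2 we construct in $\ell_2\times\mathbb R$, for any prescribed non-Lipschitz modulus of the gradient, a graph $M$ with $E_{\rm loc}(M)$ thin. In §3 we show that (B) fails for O(2)-convex sets in a similarly strong way. In §4 we prove that the dimension two is optimal.

We use two standard facts. First, if $F:X\to\mathbb R$ is continuous, then for a dense set of points $z$ there are $\ell\in X$ and $K>0$ such that

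$$F(z+h)\le F(z)+(\ell,h)+K\|h\|^2\quad\text{for all small }h \tag{1.3}$$

(the density theorem for proximal subgradients [2, Chap. 1]). Second, if $\mu$ is a finite Borel measure on a plane, singular with respect to Lebesgue measure, then

$$\lim_{r\to0}r^{-2}\mu(B(v,r))=\infty\quad\text{for $\mu$-almost every }v \tag{1.4}$$

[11, Thm. 7.15].

## 2. Nonexistence of metric projections onto nearly convex hypersurfaces.

In this section $H=\ell_2$, with orthonormal basis $(e_n)$, and $X=H\times\mathbb R$. We put $y_n=(y,e_n)$, and $Q_n$ is the orthogonal projection onto the closed span of $e_{n+1},e_{n+2},\dots$.

**THEOREM 2.1.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(r)/r\to\infty$ as $r\to0$. Then there is a continuously differentiable function $g:H\to[-\frac1{10},\frac1{10}]$, with graph $M$, such that*

(i) *$\|\nabla g(y)-\nabla g(y')\|\le\omega(\|y-y'\|)$ for all $y\ne y'$;*

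(ii) *$E_{\rm loc}(M)$ is thin.*

*Remarks.* By (i) and the mean value theorem,

$$\operatorname{dist}(b-a,T_M(a))\le\|b-a\|\,\omega(\|b-a\|)$$

for distinct $a,b\in M$. With $\omega(r)=r\log(e+1/r)$, the set $M$ is therefore O(m)-convex at every point for every $m<2$.

The condition on $\omega$ is exact. If $\liminf_{r\to0}\omega(r)/r<\infty$, then subdividing segments shows that (i) makes $\nabla g$ Lipschitz. By (A), $E(M)$ then contains all points outside $M$ in some neighborhood of $M$.

*The construction.* Fix a nonincreasing $C^\infty$ function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(s)=1-s$ for $s\le1/100$ and $\varphi(s)=0$ for $s\ge1/16$. Let $C_0$ bound the first two derivatives of $y\mapsto\varphi(\|y\|^2)$. Put $\Lambda_j=j!$ and choose positive numbers $w_j$ so that

$$w_1\le\tfrac1{100},\quad w_{j+1}\le w_j^3,\quad \Lambda_j\le w_j^{-1/20},\quad 2C_0\Lambda_jr\le2^{-j}\omega(r)\ \text{ for }0<r\le w_j. \tag{2.1}$$

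We shall use without comment the consequences

$$\sum_{i<j}\Lambda_i\le\frac{2\Lambda_j}j,\qquad\sum_{i\ge j}\Lambda_iw_i\le2\Lambda_jw_j,\qquad\sum_{i>j}\Lambda_iw_i^2\le w_j^2,\qquad\sum_{i\ge j}\sqrt{w_i}\le2\sqrt{w_j}.$$

Give each positive integer $n$ a *level* $j(n)\ge1$, a *sign* $\sigma_n=\pm1$, and a point $q_n\in\operatorname{span}\{e_1,\dots,e_{n-1}\}$. Do this so that the points $q_n$ of any given level and sign are dense in $H$. This is achieved by enumerating all triples consisting of a level, a sign and a finitely supported rational vector. Define

$$c_n=q_n+w_{j(n)}e_n,\qquad g_j(y)=\Lambda_jw_j^2\sum_{j(n)=j}\sigma_n\,\varphi\Big(\frac{\|y-c_n\|^2}{w_j^2}\Big),\qquad g=\sum_{j\ge1}g_j. \tag{2.2}$$

Moving the points of a dense sequence in new orthogonal directions is a device borrowed from [10] and [8].

Two centers of level $j$ are at least $w_j$ apart, as one sees from the coordinate with the larger index. The corresponding terms of (2.2) are supported in balls of radius $w_j/4$. Hence $g_j$ is smooth and

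$$|g_j|\le\Lambda_jw_j^2,\qquad\|\nabla g_j\|\le C_0\Lambda_jw_j,\qquad\|D^2g_j\|\le C_0\Lambda_j.$$

It follows that $|g|\le1/10$, that $g$ is $C^1$ with bounded gradient, and that

$$\|\nabla g(y)-\nabla g(y')\|\le2C_0\sum_j\Lambda_j\min\{\|y-y'\|,w_j\}. \tag{2.3}$$

By (2.1) and the monotonicity of $\omega$, this gives (i).

The proof of (ii) needs five lemmas. The first describes values that $g$ approaches along weakly convergent sequences. For a fixed $j\ge2$, consider the convex set

$$B_j=\{t=(t_i)_{i\ge j}:\ |t_i-w_i|\le w_i/20\}\subset\ell_2,$$

and for $t\in B_j$ put $\rho_i(t)^2=(t_i-w_i)^2+\sum_{l>i}t_l^2$. Then $\|t\|\le2w_j$ and $\rho_i(t)\le w_i/15$. Suppressing the dependence on $j$, define

$$G(p,t)=\sum_{i<j}\Lambda_iw_i^2\sum_{j(n)=i}\sigma_n\,\varphi\Big(\frac{\|p-c_n\|^2+\|t\|^2}{w_i^2}\Big),$$

$$\hat g(p,t)=G(p,t)+\sum_{i\ge j}\Lambda_i\big(w_i^2-\rho_i(t)^2\big).$$

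The function $G$ is defined and smooth on all of $H\times\ell_2$. With $C$ depending only on $\varphi$,

$$G(p,0)=\sum_{i<j}g_i(p),\qquad\nabla_tG(p,0)=0,\qquad\|\nabla G\|\le C,\qquad\|D^2G\|\le C\Lambda_j/j. \tag{2.4}$$

Consequently $\hat g(p,\cdot)$ is Lipschitz on $B_j$ with constant $C\Lambda_jw_j$. It is also concave for large $j$, because $-\Lambda_j\rho_j^2$ has Hessian $-2\Lambda_jI$ and the later terms are concave.

**LEMMA 2.2.** *For all $p\in H$ and $t\in B_j$ there is a weakly null sequence $v^k\in H$ such that $\|v^k\|=\|t\|$ and $g(p+v^k)\to\hat g(p,t)$.*

*Proof.* Let $k\ge30$. By density we can choose successively indices $k<m_j<m_{j+1}<\cdots$ such that $m_i$ has level $i$ and positive sign, and

$$\Big\|q_{m_i}-p-\sum_{j\le l<i}t_le_{m_l}\Big\|\le w_i/k.$$

Put $v^k=\sum_{i\ge j}t_ie_{m_i}$. Then $\|p+v^k-c_{m_i}\|$ differs from $\rho_i(t)$ by at most $w_i/k$, so it does not exceed $w_i/10$. Thus

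$$g_i(p+v^k)=\Lambda_i\big(w_i^2-\rho_i(t)^2+O(w_i^2/k)\big),$$

uniformly in $i\ge j$.

Now let $n$ have level $i<j$. If $|p_n|<w_i/4$, the $n$th coordinate shows that the term with center $c_n$ vanishes both in $g_i(p+v^k)$ and in $G(p,t)$. Only finitely many such $n$ have $|p_n|\ge w_i/4$, and for each of them $\|p+v^k-c_n\|^2\to\|p-c_n\|^2+\|t\|^2$. Hence $\sum_{i<j}g_i(p+v^k)\to G(p,t)$. □

For $x=(\xi,\eta)\in X$ put

$$D_x(y)=\|\xi-y\|^2+(\eta-g(y))^2,\qquad\Psi_x(p,t)=\|\xi-p\|^2+\|t\|^2+(\eta-\hat g(p,t))^2.$$

Locally nearest points of $M$ correspond to local minimizers $y$ of $D_x$. At such a minimizer, with $\lambda=\eta-g(y)$,

$$x=(y,g(y))+\lambda(-\nabla g(y),1). \tag{2.5}$$

So $\lambda\ne0$ if $x\notin M$. Reversing all signs $\sigma_n$ replaces $g$ by $-g$, and it is therefore enough to treat $\lambda>0$.

Fix an integer $R\ge1$. Let $\mathcal P$ be the set of pairs $(x,y)$ such that $\|x\|,\|y\|\le R$, $\lambda\ge1/R$, and $y$ minimizes $D_x$ on the open ball of radius $1/R$ about $y$. By Lemma 2.2, every $(x,y)\in\mathcal P$ satisfies

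$$\Psi_x(p,t)\ge D_x(y)\quad\text{whenever }t\in B_j\text{ and }\|p-y\|+\|t\|<1/R. \tag{2.6}$$

In the next three lemmas the constants $C$ and the threshold $j_0$ depend only on $R$ and $\varphi$. We increase $j_0$ when necessary.

**LEMMA 2.3.** *Let $(x,y)\in\mathcal P$. For every $j\ge j_0$ there is a unique index $n_j$ of level $j$ with $\|y-c_{n_j}\|\le w_j/20$. Its sign is positive, and $n_j<n_{j+1}$.*

*Proof.* Take $t=(w_i)_{i\ge j}$ and $\Delta=\hat g(y,t)-g(y)$. By (2.4),

$$\Delta=\Lambda_jw_j^2-g_j(y)+O(\Lambda_jw_j^2/j).$$

In particular $|\Delta|\le\lambda$ for large $j$. Inequality (2.6) with $p=y$ reads $\|t\|^2\ge2\lambda\Delta-\Delta^2$, whence $\Delta\le Cw_j^2$. Therefore $g_j(y)\ge(1-C/j)\Lambda_jw_j^2$. Once $C/j\le1/400$, this gives the required index and its sign.

Finally, $y_{n_j}\ge19w_j/20$, whereas $\|Q_{n_{j+1}}y\|\le w_{j+1}/20$. Hence $n_j\le n_{j+1}$, and the two indices differ because their levels do. □

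With a pair $(x,y)\in\mathcal P$ and a level $j\ge j_0$ we now associate

$$n=n_j,\qquad t=(y_{n_i})_{i\ge j}\in B_j,\qquad p=y-\sum_{i\ge j}t_ie_{n_i},$$

$$\varepsilon=2\sum_{i\ge j}t_i|\xi_{n_i}|,\qquad\nu=(-\nabla_pG(p,t),1).$$

Note that $\|p-y\|\le2w_j$ and $\varepsilon\le4Rw_j$.

**LEMMA 2.4.** *With this notation,*

$$0\le\hat g(p,t)-g(y)\le C\varepsilon,\qquad\|p-q_n\|\le C\sqrt\varepsilon,\qquad\Psi_x(p,t)\le D_x(y)+\varepsilon, \tag{2.7}$$

$$\|x-(p,g(y))-\lambda\nu\|\le C\Lambda_j\sqrt\varepsilon, \tag{2.8}$$

$$\|Q_n\xi\|\le C\Lambda_j\sqrt\varepsilon. \tag{2.9}$$

*Proof.* Let $m$ have level less than $j$. If $m<n$, then $\|y-c_m\|^2=\|p-c_m\|^2+\|t\|^2$. If $m>n$, then $|p_m|\le|y_m|\le w_j/20$. In that case the term with center $c_m$ vanishes near $y$ in $g$, and near $(p,t)$ in $G$. Hence $G(p,t)=\sum_{i<j}g_i(y)$.

For $i\ge j$ we have $\|y-c_{n_i}\|^2=\rho_i(t)^2+z_i^2$. Here $z_i^2$ is the sum of the squares of the coordinates of $y-c_{n_i}$ other than those numbered $n_i,n_{i+1},\dots$. In particular $z_j=\|p-q_n\|$. Consequently

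$$\Delta:=\hat g(p,t)-g(y)=\sum_{i\ge j}\Lambda_iz_i^2$$

satisfies $\|p-q_n\|^2\le\Delta\le\lambda$. By (2.6),

$$D_x(y)\le\Psi_x(p,t)=\|\xi-y\|^2+2\sum_{i\ge j}t_i\xi_{n_i}+(\lambda-\Delta)^2\le D_x(y)+\varepsilon-\lambda\Delta.$$

This proves (2.7).

The Hessian of $\Psi_x(\cdot,t)$ is bounded by $C\Lambda_j$. For $\varepsilon>0$ and a unit vector $u$, (2.6) and (2.7) give

$$0\le\Psi_x(p-\sqrt\varepsilon u,t)-D_x(y)\le\varepsilon-\sqrt\varepsilon\,(\nabla_p\Psi_x(p,t),u)+C\Lambda_j\varepsilon.$$

Thus $\|\nabla_p\Psi_x(p,t)\|\le C\Lambda_j\sqrt\varepsilon$. This also holds for $\varepsilon=0$, when $p$ is a local minimizer. Since

$$-\tfrac12\nabla_p\Psi_x(p,t)=\xi-p+(\lambda-\Delta)\nabla_pG(p,t),$$

we obtain (2.8).

By the first paragraph, $\nabla_pG(p,t)=\sum_{m<n}a_m(p-c_m)$. At most one coefficient per level is nonzero, so $\sum|a_m|\le C\Lambda_j$. Moreover $Q_n(p-c_m)=Q_np=Q_n(p-q_n)$, and this vector has norm at most $C\sqrt\varepsilon$. Applying $Q_n$ to the first component in (2.8) gives (2.9). □

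Next we compare two pairs with the same index $n_j$. Primes mark the objects associated with the second pair.

**LEMMA 2.5.** *Let $Z\subset X$ be a finite-dimensional affine subspace, and let $(x,y),(x',y')\in\mathcal P$ with $x,x'\in Z$. Suppose that $\operatorname{dist}((y,g(y)),Z)\ge1/R$ and that $n_j=n_j'$ for some $j\ge j_0$. Then, with $\bar\varepsilon=\max\{\varepsilon,\varepsilon'\}$,*

$$\|x-x'\|\le C\Lambda_j^2\sqrt{\bar\varepsilon}.$$

*Proof.* By (2.7), $\|p-p'\|\le C\sqrt{\bar\varepsilon}$. We estimate $\|t-t'\|$ by the quadratic growth argument that underlies [13, (1.8)].

On $B_j$ the function $\eta-\hat g(p,\cdot)$ is convex, and it is positive because it differs from $\lambda$ by $O(\Lambda_jw_j^2)$. Hence $\Psi_x(p,s)-\|s\|^2$ is convex in $s\in B_j$. Applying (2.6) at $(p,(t+t')/2)$ and using (2.7), we get

$$\Psi_x(p,t')-\Psi_x(p,t)\ge\tfrac12\|t-t'\|^2-2\bar\varepsilon.$$

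Add the same inequality with the pairs interchanged. For $\chi(s)=\Psi_x(p,s)-\Psi_{x'}(p',s)$ the result is

$$\chi(t')-\chi(t)\ge\|t-t'\|^2-4\bar\varepsilon. \tag{2.10}$$

Up to an additive constant, $\chi$ is the product of

$$a(s)=\eta-\eta'-G(p,s)+G(p',s)\quad\text{and}\quad b(s)=\eta+\eta'-\hat g(p,s)-\hat g(p',s).$$

Here $|a|\le\|x-x'\|+C\sqrt{\bar\varepsilon}$ and $|b|\le C$. The Lipschitz constants of $a$ and $b$ on $B_j$ are at most $C\Lambda_j\sqrt{\bar\varepsilon}$ and $C\Lambda_jw_j$, respectively. So $\chi$ has Lipschitz constant at most

$$\kappa=C\Lambda_j\big(\sqrt{\bar\varepsilon}+w_j\|x-x'\|\big),$$

and (2.10) gives $\|t-t'\|\le\kappa+2\sqrt{\bar\varepsilon}\le C\kappa$.

It follows from (2.4) and (2.7) that $\|\nu-\nu'\|\le C\Lambda_j\kappa$ and $|g(y)-g(y')|\le C\kappa$. Subtracting the two estimates (2.8), we find

$$\|x-x'-(\lambda-\lambda')\nu\|\le C\Lambda_j\kappa. \tag{2.11}$$

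Let $V=Z-Z$. By (2.8), $\lambda\nu$ is within $C\Lambda_j\sqrt{w_j}$ of $x-(y,g(y))$. For large $j$ this gives $\operatorname{dist}(\lambda\nu,V)\ge1/(2R)$, and hence $\operatorname{dist}(\nu,V)\ge1/C$. Since $x-x'\in V$, (2.11) yields $|\lambda-\lambda'|\le C\Lambda_j\kappa$, and then

$$\|x-x'\|\le C\Lambda_j^2\sqrt{\bar\varepsilon}+C\Lambda_j^2w_j\|x-x'\|.$$

The last term is absorbed by the left side, because $\Lambda_j^2w_j\to0$. □

The last lemma limits the number of indices that can occur on a finite-dimensional space. Its proof is a determinant argument familiar from least squares estimation (cf. [6]).

**LEMMA 2.6.** *Let $W\subset H$ be a subspace of dimension $k$, let $\delta,\tau>0$, and let $m_1<\dots<m_N$. Suppose that for each $i$ there is $u^i\in W$ with*

$$\|u^i\|\le R,\qquad|(u^i,e_{m_i})|\ge\delta,\qquad\|Q_{m_i}u^i\|\le\tau.$$

*Then*

$$N\log\Big(1+\frac{\delta^2}{2\tau^2}\Big)\le k\log\Big(1+\frac{R^2}{\tau^2}\Big).$$

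*Proof.* Let $v_i$ be the orthogonal projection of $e_{m_i}$ onto $W$. Consider on $W$ the operators

$$\Sigma_i=(\tau/R)^2I+\sum_{l>i}v_l\otimes v_l,\qquad0\le i\le N.$$

For $i\ge1$ we have $(\Sigma_iu^i,u^i)\le2\tau^2$. The Cauchy–Schwarz inequality gives $\delta^2\le(u^i,v_i)^2\le2\tau^2(\Sigma_i^{-1}v_i,v_i)$. Hence

$$\frac{\det\Sigma_{i-1}}{\det\Sigma_i}=1+(\Sigma_i^{-1}v_i,v_i)\ge1+\frac{\delta^2}{2\tau^2}.$$

Multiply these inequalities. The result follows because $\Sigma_N=(\tau/R)^2I$ and, by Bessel's inequality, $\Sigma_0\le\Sigma_N+I$. □

*Proof of Theorem 2.1.* It remains to prove (ii). Fix a finite-dimensional affine subspace $Z$ and a number $s>2$. Let $W$ be the linear span of the projection of $Z$ onto $H$. Constants may now depend on $Z$ and $s$ as well.

Among the pairs $(x,y)\in\mathcal P$ with $x\in Z$, let $\mathcal P_0$ consist of those with $(y,g(y))\in Z$. Let $\mathcal P_1$ consist of those with $\operatorname{dist}((y,g(y)),Z)\ge1/R$. Since $R$ is an arbitrary positive integer, it suffices to show that the points $x$ occurring in either family form a set of zero $s$-dimensional Hausdorff measure.

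Consider first $\mathcal P_0$. Here $y\in W$, $y_{n_j}\ge w_j/2$ and $\|Q_{n_j}y\|\le w_j/2$. By Lemma 2.6, the index $n_j$ takes at most $C\log(1/w_j)$ values. For two pairs with the same $n_j$ we have $\|y-y'\|\le w_j$, and (2.3) gives $\|\nabla g(y)-\nabla g(y')\|\le C\Lambda_jw_j$.

By (2.5), the points $x$ with a given $n_j$ therefore lie within $C\sqrt{w_j}$ of a segment of length $C$. Altogether they are covered by $Cw_j^{-1/2}\log(1/w_j)$ sets of diameter at most $C\sqrt{w_j}$. Letting $j\to\infty$ settles this case.

Consider now $\mathcal P_1$. Call $j\ge j_0$ *good* for $(x,y)$ if

$$\sqrt{w_i}\,|\xi_{n_i}|\le\sqrt{w_j}\,|\xi_{n_j}|\quad\text{for all }i\ge j.$$

These numbers tend to zero, so every pair has infinitely many good levels. At a good level,

$$\varepsilon\le5w_j|\xi_{n_j}|. \tag{2.12}$$

Let $n$ have a large level $j$, and let $\delta\in\{R/2,R/4,\dots\}$. Denote by $A(n,\delta)$ the set of points $x$ from pairs in $\mathcal P_1$ for which $j$ is good, $n_j=n$, and $\delta<|\xi_n|\le2\delta$. Define $A(n,0)$ in the same way, with $\xi_n=0$. By (2.12) and Lemma 2.5, $A(n,0)$ has at most one point.

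Put $\tau=w_j^{1/4}\delta^{1/2}$. Since $\Lambda_j^2\le w_j^{-1/10}$, Lemma 2.5 and (2.9) give, for all large $j$,

$$\operatorname{diam}A(n,\delta)\le\tau,\qquad\|Q_n\xi\|\le\tau\quad\text{for }x\in A(n,\delta).$$

We have $\delta^2/\tau^2\ge\delta$ and $\delta\le R$. By Lemma 2.6, at most $C\delta^{-1}\log(1+R^2/\tau^2)$ indices $n$ of level $j$ have $A(n,\delta)\ne\emptyset$. Therefore

$$\sum_{j(n)=j}\sum_\delta\big(\operatorname{diam}A(n,\delta)\big)^s\le C\sqrt{w_j}\sum_\delta\tau^{s-2}\log(1+R^2/\tau^2)\le C\sqrt{w_j},$$

because $\tau$ runs through a decreasing geometric sequence bounded by $\sqrt R$.

For every $J$, the sets $A(n,\delta)$ and $A(n,0)$ of levels $j\ge J$ cover all the points in question. The sum of the $s$th powers of their diameters is at most $C\sqrt{w_J}$, which tends to zero. □

## 3. Nonexistence far from an O(2)-convex set.

We now turn to (B). It fails under O(2)-convexity even when the growth constant $\alpha$ is close to one, the value it has for convex sets.

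**THEOREM 3.1.** *There is a nonempty closed set $A\subset\ell_2\times\mathbb R$ with the following properties.*

(i) *$\operatorname{dist}(b-a,T_A(a))\le\|b-a\|^2$ for all $a,b\in A$.*

(ii) *The set $\{x\in E(A):d_A(x)>1\}$ is thin.*

(iii) *For every $\alpha\in(0,1)$ there are $\bar x$ with $d_A(\bar x)>1$ and $x_0\in\Pi_A(\bar x)$ such that (1.2) holds with $S=A$.*

*Proof.* Take $g$ from Theorem 2.1 and put

$$S=\{(y,h):h\le g(y)\},\qquad U=\{x:d_S(x)\ge2\},\qquad A=\{x:d_U(x)\ge1\}.$$

Since $|g|\le1/10$, we have $\{h\ge2.1\}\subset U\subset\{h\ge1.9\}$.

(i) We may assume that $b\ne a$ and that $d_U(a)=1$, since otherwise $a$ is an interior point. Let $f=d_U^2$. The function $f-\|\cdot\|^2$ is concave. Hence the directional derivative $f'(a;\cdot)$ is superadditive, and

$$f'(a;v)\ge f(a+v)-1-\|v\|^2.$$

Let $e=(0,1)$. The last coordinate of $a$ is at most $1.1$, so $d_U(a-e)\ge1.8$ and $f'(a;-e)>1$. Also $f'(a;b-a)\ge-\|b-a\|^2$. Thus $f$ has a positive derivative at $a$ in the direction $b-a-\|b-a\|^2e$, and this vector belongs to $T_A(a)$.

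(ii) Let $d_A(x)>1$ and $a\in\Pi_A(x)$, and write $d=d_S(x)$. Since $A\supset\{d_S\le1\}$, we have $\|x-a\|\le d-1$, and in particular $d>2$. The closed ball $B(x,d-2)$ lies in $U$, and $d_U(a)\ge1$. Hence $\|x-a\|=d-1$.

Put $u=(x-a)/\|x-a\|$ and $b=a+u$. The points strictly between $a$ and $b$ are not in $U$, so $d_S(b)\le2$. Choose $s_k\in S$ with $\|b-s_k\|\to d_S(b)$. Expanding the inequality

$$\|(d-2)u+b-s_k\|^2=\|x-s_k\|^2\ge d^2$$

gives $\liminf(u,b-s_k)\ge2$. Therefore $s_k\to b-2u$, and this limit is a nearest point of $S$ to $x$. It lies on $M$, so $x\in E(M)$, which is thin.

(iii) By Stechkin's theorem there is $x\in E(A)$ with $(1-\alpha)d_A(x)>1$. Let $x_0\in\Pi_A(x)$ and $\bar x=(1-\alpha)x+\alpha x_0$. For $a\in A$,

$$\begin{aligned}\|\bar x-a\|^2&=(1-\alpha)\|x-a\|^2+\alpha\|x_0-a\|^2-\alpha(1-\alpha)\|x-x_0\|^2\\&\ge\|\bar x-x_0\|^2+\alpha\|a-x_0\|^2.\end{aligned}$$

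In particular $x_0\in\Pi_A(\bar x)$ and $d_A(\bar x)=(1-\alpha)d_A(x)>1$. □

Thus every point near $A$ has a unique projection, while almost no point at distance greater than one has any.

## 4. Existence of metric projections on planes.

No closed set can improve on the dimension in Theorem 2.1. The proof uses Asplund's convex function [1], and points at which a convex function has a quadratic majorant (cf. Fabian [5]).

**THEOREM 4.1.** *Let $S$ be a nonempty closed subset of a Hilbert space $X$, and let $V\subset X$ be a two-dimensional subspace. Let $\mu$ be a compactly supported Borel probability measure on $V$, singular with respect to Lebesgue measure. Then, for a dense set of $z\in X$, the point $z+v$ has a unique nearest point in $S$ for $\mu$-almost every $v$.*

*If $S\ne X$, then $E(S)$ meets some translate of $V$ in a set of Hausdorff dimension two.*

*Proof.* The function

$$f(x)=\tfrac12\big(\|x\|^2-d_S(x)^2\big)=\sup_{y\in S}\big\{(x,y)-\tfrac12\|y\|^2\big\}$$

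is convex, and Lipschitz on bounded sets. Let $z$ be a point at which $F(z)=\int f(z+v)\,d\mu(v)$ satisfies (1.3). Put

$$\Delta(v,h)=f(z+v+h)+f(z+v-h)-2f(z+v)\ge0.$$

Then

$$\int\Delta(v,h)\,d\mu(v)\le2K\|h\|^2\quad\text{for all small }h. \tag{4.1}$$

Let $a,b$ be an orthonormal basis of $V$. Since $\Delta(v,\cdot)$ is convex and even, its maximum on the disc of radius $r$ about $0$ in $V$ is at most $\Delta(v,2ra)+\Delta(v,2rb)$. By (4.1) and Fatou's lemma, for $\mu$-almost every $v$ there are $L>0$ and arbitrarily small $r>0$ such that

$$\Delta(v,s)\le Lr^2\quad\text{for all }s\in V\text{ with }\|s\|\le r. \tag{4.2}$$

Fix $v$ satisfying this condition and (1.4), and put $x=z+v$. We show that every minimizing sequence for $d_S(x)$ is Cauchy, which gives both existence and uniqueness.

If this fails, there are minimizing sequences $y_k,y_k'$ with $\|y_k-y_k'\|\ge\varepsilon>0$. For some $\theta_k\to0$ and all $h\in X$,

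$$f(x+h)\ge f(x)+(y_k,h)-\theta_k, \tag{4.3}$$

and the same holds with $y_k'$. Taking $h=-s$ in both inequalities gives

$$2f(x+s)\le2f(x)+(y_k+y_k',s)+2\Delta(v,s)+2\theta_k.$$

Let $u_k=(y_k-y_k')/\|y_k-y_k'\|$ and $\delta>0$. Use (4.3) with $h=s+\delta u_k$, and its counterpart for $y_k'$ with $h=s-\delta u_k$. Together with the last inequality, this gives

$$\Delta(v+s,\delta u_k)\ge\delta\varepsilon-2\Delta(v,s)-4\theta_k.$$

Take $r$ as in (4.2) and $\delta=4Lr^2/\varepsilon$. Integrate over $\|s\|\le r$, apply (4.1), and let $k\to\infty$. We obtain $\frac12\delta\varepsilon\,\mu(B(v,r))\le2K\delta^2$, that is,

$$\mu(B(v,r))\le16KL\varepsilon^{-2}r^2.$$

Since $r$ can be arbitrarily small, this contradicts (1.4).

For the last assertion take $\mu=\sum_{k\ge1}2^{-k}\mu_k$. Here $\mu_k$ is the normalized $(2-1/k)$-dimensional Hausdorff measure on a compact subset of a fixed small disc about $0$, chosen to have positive finite measure. Then $\mu$ is singular, and every set of full $\mu$-measure has dimension two. It remains to choose $z$ in the dense set above so that the translated disc misses $S$. □

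We close by comparing these results with earlier ones. The closest is Duda's theorem [4], which concerns the existence of a closed set onto which almost no point projects. Theorem 2.1 achieves this with a hypersurface of any prescribed smoothness short of $C^{1,1}$. It also excludes locally nearest points, and it gives the optimal dimension on all finite-dimensional affine subspaces.

The number two has an analogue in the theory of porous sets. In Hilbert space these are null on typical two-dimensional $C^1$ surfaces [7], but need not be null on typical surfaces of higher dimension [14]. Those results allow the surface to be bent locally, whereas Theorem 4.1 only translates it.

One endpoint is not decided here. A nonempty set $E(S)$ contains segments, so it cannot be null on every line. Theorem 2.1 makes it null on every three-dimensional affine subspace. We do not know whether, for some nonempty closed $S\ne X$, it can have zero area on every plane.
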